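# Recovering a VAR Network from Its Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-dimensional vector autoregressions (VARs) with common factors, the factors are treated as a nuisance, and the transition matrix is identified by the serial independence of the idiosyncratic errors. We ask whether the factors can identify it when that assumption is dropped. For sparse networks that are locally close to trees, they can. A two-step estimator that uses lags of the estimated factors as instruments is uniformly consistent under serial and cross-sectional error dependence of unknown form. Its rate is $\min(N,T)^{-1/2+o(1)}$ whenever $T$ is at least a power of $N$. We also determine how long the sample must be. With $R$ factors and $k$ links per equation, let $T_\kappa=\exp\sqrt{8\gamma\kappa\log N/R}$, where $\gamma$ is an explicit function of the coefficients. In a random network, every method finds only a vanishing fraction of the links when $\kappa<k$. Almost all links, but not all, can be found when $k<\kappa<k+1$, and all can be found when $\kappa>k+1$. Our estimator attains both thresholds without observing the factors.

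**JEL Classification:** C13; C26; C32; C38

**Keywords:** Common factors; Measurement error; Network recovery; Phase transition; Serial correlation.

## 1 Introduction

Large VARs have become a standard device for measuring how shocks travel between firms, assets and countries (Diebold and Yilmaz, 2014). Basu and Michailidis (2015) and Kock and Callot (2015) showed that a sparse transition matrix can be estimated even when the number of series $N$ far exceeds the sample length $T$. Miao, Phillips and Su (2020; hereafter MPS) added latent common factors to the system. With one lag their model is

$$Y_t=AY_{t-1}+\Lambda f_t+u_t. \tag{1.1}$$

Their estimators remove the factors and then rely on the serial independence of $u_t$.

That assumption is easily violated. If the series are observed with an error $\xi_t$, as are the range-based volatilities that MPS analyze, the disturbance acquires the term $\xi_t-A\xi_{t-1}$. Without factors, unrestricted serial correlation destroys identification: when $u_t=\xi_t-A\xi_{t-1}$, the data are $Y_t=\xi_t$ whatever $A$ may be.

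Model (1.1) contains a second source of information. Its factors enter the innovation, so they travel through the network and generate the responses $\Lambda,A\Lambda,A^2\Lambda,\dots$ This separates it from models that add a common component to an independent VAR (Barigozzi et al., 2024). *Can the network be recovered from the propagation of the latent factors alone, and how many observations does that take?*

The difficulty is that $R$ factors must distinguish among $N$ candidate regressors, while the responses die out geometrically. We show that recovery is nevertheless possible, and that the required sample length is $\exp\{\Theta(\sqrt{\log N})\}$. This exceeds every power of $\log N$ and falls below every power of $N$. For networks with a common number of links per equation we find the exact constant in the exponent, both for recovering almost all links and for recovering all of them. When $T$ is at least a power of $N$, our rate matches the uniform rate in Theorem 3.3 of MPS up to a factor $N^{o(1)}$.

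Earlier work on networks with dependent errors uses other restrictions. Lyu et al. (2023) allow measurement error but keep both it and the innovations white. Doddi et al. (2022) allow serially correlated errors but require them to be uncorrelated across units. Juodis et al. (2026) select links with observed instruments whose strength is bounded below by assumption. Here no instrument is observed, and instrument strength is derived from the network.

Using estimated factors as instruments is an idea of Bai and Ng (2010) and Kapetanios and Marcellino (2010), who treat a given set of regressors. Forni et al. (2015) obtain a VAR from the common component, but it is a representation with a prescribed block structure and does not recover unknown links. Gersing (2024) estimates common components by regression on lags of estimated factors. Tsiamis and Pappas (2021) show that linear systems excited in few directions can need exponentially many observations in the worst case. The jump at our first threshold resembles the all-or-nothing phenomenon of Reeves et al. (2021) for regression with independent Gaussian regressors. To our knowledge, neither recovery of a large unknown network from latent factors alone nor the thresholds below have been established before.

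Section 2 states the assumptions. Section 3 gives the estimator and the matching lower bounds, and Section 4 concludes. The Appendix contains all proofs.

### 1.1 Notation

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For a matrix $B$, $\psi_j(B)$ is the $j$th largest singular value, $\|B\|_{\rm op}=\psi_1(B)$, and $\|B\|_{\rm F}$ is the Frobenius norm. The largest absolute row and column sums are $\|B\|_\infty$ and $\|B\|_1$. We write $\mathbb P_B$ for the projection on the column space of $B$, and $\mathbb M_B=I-\mathbb P_B$. Limits are taken as $N\to\infty$, and "w.p.a.1" means with probability approaching one. Throughout,

$$r=N^{-1/2}+T^{-1/2},\qquad D=\lceil(\log N)^{2/3}\rceil,\qquad M=\lceil(\log N)^2\rceil .$$

## 2 Model

We observe $Y_0,\dots,Y_T$ from the solution $Y_t=\sum_{n\ge0}A^n(\Lambda f_{t-n}+u_{t-n})$ of (1.1), where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times R$. Stacking the dates $t=1,\dots,T$ as rows gives

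$$\mathbf Y=\mathbf XA'+F\Lambda'+\mathbf U .$$

Let $A_i'$ be row $i$ of $A$ and let $J_i=\{j\ne i:A_{ij}\ne0\}$. There is a *link* from unit $i$ to unit $j$ if $j\in J_i$. Write $\bar A=(|A_{ij}|)$. Fix integers $k\ge3$ and $R\ge1$, and constants $w,\sigma>0$ and $\rho\in(0,1)$. Only $k$ and $R$ are used by the estimator.

**Assumption A.1.** (i) $\|A\|_\infty\le\rho$. For every $i$, $3\le|J_i|\le k$, $\min_{j\in J_i}|A_{ij}|\ge w$ and $\sum_{j\in J_i}A_{ij}^2\ge\sigma^2$.

(ii) $\|(I-\bar A)^{-1}\|_1\le(\log N)^2$.

(iii) For every set $S$ of at most $2k+1$ units, the graph formed by all directed walks of at most $2D$ links from $S$ has no more links than units.

**Assumption A.2.** (i) The $\lambda_i$ are i.i.d. $N(0,I_R)$ and independent of $A$.

(ii) The process $\{f_t\}$ is independent of $(A,\Lambda)$ and its law does not depend on $N$. It is a mean-zero linear process with absolutely summable coefficients, i.i.d. innovations with finite fourth moments, and an everywhere positive definite spectral density.

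(iii) For a constant $c_0$ and every finitely supported array $(x_{it})$,

$$E\Big[\exp\Big(\sum_{i,t}x_{it}u_{it}\Big)\,\Big|\,A,\Lambda,\{f_t\}\Big]\le\exp\Big((\log N)^{c_0}\sum_{i,t}x_{it}^2\Big).$$

Assumption A.1(ii) excludes dominant units, and A.1(iii) says that neighborhoods are close to trees. We call the network *regular* if $|J_i|=k$ for all $i$. Assumption A.2(iii) replaces serial independence. It covers every mean-zero Gaussian array, independent of the factors and loadings, whose covariance operator is bounded. The errors need not be stationary, and their law may depend on $A$.

The *random design* fixes the diagonal entry and the nonzero off-diagonal values of each row, subject to A.1(i). It then places those values at distinct, uniformly random off-diagonal positions, independently across rows. This is how MPS generate their DGP 3, although their particular coefficients violate our row-sum bound.

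**Proposition 2.1.** *The random design satisfies Assumption A.1 w.p.a.1.*

If all diagonal entries of $A$ equal one constant, let $a$ be that constant. Otherwise set $a=0$. Since $|a|+\sigma\le\rho$, we can define $\gamma>0$ and $T_\kappa$ by

$$\cosh\gamma=\frac{1+\sigma^2-a^2}{2\sigma},\qquad T_\kappa=\exp\sqrt{\frac{8\gamma\kappa\log N}{R}}. \tag{2.1}$$

For $a=0$ this gives $\gamma=\log(1/\sigma)$.

## 3 Estimation method and theoretical results

### 3.1 First-step estimator

A least squares criterion rewards a candidate matrix for predicting the serially correlated errors. We use a criterion that responds only to pervasive variation in the residuals.

**First-step estimator:** *Let $\mathcal B$ be the set of $N\times N$ matrices with $\|B\|_\infty\le1$, at most $k$ nonzero off-diagonal entries per row, and at most $(\log N)^3$ nonzero entries per column. Choose*

$$\tilde A\in\operatorname*{argmin}_{B\in\mathcal B}\ \psi_{R+1}(\mathbf Y-\mathbf XB').$$

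*Let $\tilde F=(\tilde f_1,\dots,\tilde f_T)'$ be $\sqrt T$ times the $R$ leading left singular vectors of $\mathbf Y-\mathbf X\tilde A'$.*

**Theorem 3.1.** *Let Assumptions A.1–A.2 hold and $T\ge T_\kappa$ for some $\kappa>k$. For every $\alpha>k$, w.p.a.1,*

$$\|\mathbb P_{\tilde F}-\mathbb P_F\|_{\rm op}\le T_\alpha^{1/2}r .$$

*If the network is regular, this holds for every $\alpha>0$.*

### 3.2 Second-step estimator

The second step controls for the current factors and uses their lags as instruments.

**Second-step estimator:** *Restrict all matrices to the dates $t=M+1,\dots,T$. Let $\tilde Z$ have rows $(\tilde f_t',\dots,\tilde f_{t-M}')$ and put*

$$Q_i(b)=T^{-1/2}\big|(\mathbb P_{\tilde Z}-\mathbb P_{\tilde F})(\mathbf Y_{*,i}-\mathbf Xb)\big| ,$$

*where $\mathbf Y_{*,i}$ is column $i$ of $\mathbf Y$. Let $\hat A_i$ minimize $Q_i$ over vectors with $|b|_1\le1$ and at most $k$ nonzero entries other than $b_i$. Let $\hat J_i=\{j\ne i:\hat A_{ij}\neq0\}$.*

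**Theorem 3.2.** *Let Assumptions A.1–A.2 hold and $T\ge T_\kappa$ for some $\kappa>k$.*

*(i) W.p.a.1, $\|\hat A-A\|_\infty\le T_{k+1}\,r$.*

*(ii) Suppose that the network is regular and $k<\alpha<\beta<\kappa$. W.p.a.1, all but at most $N^{k+1-\alpha}$ rows satisfy*

$$\hat J_i=J_i\quad\text{and}\quad|\hat A_i-A_i|_1\le T_\beta^{1/2}r=o(1).$$

*In particular, if $\kappa>k+1$, then $\hat J_i=J_i$ for all $i$ w.p.a.1.*

**Remark 3.1.** Since $T_{k+1}=N^{o(1)}$, part (i) gives the rate $\min(N,T)^{-1/2+o(1)}$ when $T\ge N^c$ for some $c>0$. It allows heterogeneous own-lag coefficients, link weights and numbers of links. No restricted eigenvalue or restricted strong convexity condition is assumed.

### 3.3 Lower bounds

Call the random design *balanced* if $|J_i|=k$, $A_{ii}=a$ and $\sum_{j\in J_i}A_{ij}^2=\sigma^2$ for all $i$. Take

$$u_t=\xi_t-A\xi_{t-1},\qquad \xi_t\ \text{i.i.d. }N(0,I_N)\text{, independent of }(A,\Lambda,\{f_t\}). \tag{3.1}$$

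These errors satisfy A.2(iii) whenever A.1 holds, because then $\|A\|_{\rm op}\le\log N$.

**Theorem 3.3.** *Consider a balanced random design with errors (3.1), under Assumption A.2(i)–(ii). Let $T\le T_\kappa$. Let $\check J_1,\dots,\check J_N$ be any estimators of the link sets, which may also use $\Lambda$, the whole factor process, and the nonzero values in each row of $A$.*

*(i) If $\kappa<k+1$, then $P(\check J_i=J_i\text{ for all }i)\to0$.*

*(ii) If $\kappa<k$ and $|\check J_i|\le k$ for all $i$, then $N^{-1}\sum_iE|\check J_i\cap J_i|\to0$.*

For this design, Theorems 3.2 and 3.3 give three regimes at $T=\lfloor T_\kappa\rfloor$.

| Range of $\kappa$ | What can be recovered |
|---|---|
| $\kappa<k$ | a vanishing fraction of the links |
| $k<\kappa<k+1$ | almost all links, but not all |
| $\kappa>k+1$ | the entire network |

Observing the factors and loadings therefore moves neither threshold. The case $a=0$ also shows that $\gamma=\log(1/\sigma)$ cannot be improved uniformly over networks with unrestricted diagonals.

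**Remark 3.2.** The following informal count explains (2.1). The response of a unit to one factor has principal components of size $e^{-\gamma n}$, $n=0,1,\dots$, each measured with precision $T^{-1/2}$. The information available per unit is thus about

$$\frac R2\sum_{n\ge0}\log(1+Te^{-2\gamma n})\sim\frac{R(\log T)^2}{8\gamma},$$

which equals $\kappa\log N$ at $T=T_\kappa$. Naming $k$ links takes $k\log N$. Avoiding a coincidence in all $N$ equations takes one further $\log N$. More factors and more persistent own dynamics both shorten the required sample.

## 4 Conclusion

When common factors propagate through a VAR, they can identify its network under error dependence that would otherwise make identification impossible. The cost is a sample length of $\exp\{\Theta(\sqrt{\log N})\}$, which is asymptotically negligible in panels where $T$ grows like a power of $N$.

Our results assume one lag, a known number of factors, Gaussian loadings and sub-Gaussian errors. They do not cover banded or block-diagonal networks, which violate A.1(iii). The thresholds are determined up to a factor $T^{o(1)}$. The first step is a combinatorial minimization, and we make no claim of computational efficiency. An efficient algorithm and a limit distribution for $\hat A_i$ remain open.

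## APPENDIX

## A Proofs of the main results

Below, $c$ and $C$ are positive constants and $\ell$ is a fixed power of $\log N$. All three may change from line to line. In Sections A.1 and A.2 we condition on a matrix $A$ satisfying Assumption A.1, and the bounds are uniform in $A$.

Put $\epsilon_\kappa=T_\kappa^{-1/2}$. We repeatedly use

$$T_\kappa=N^{o(1)},\qquad \ell^D=N^{o(1)},\qquad \ell\rho^D=o(\epsilon_\kappa),\qquad \ell\epsilon_\beta=o(\epsilon_\alpha)\quad(\alpha<\beta).$$

Let $\mathcal H$ be the real Hilbert space of power series $x(z)=\sum_nx_nz^n$, with row vectors $x_n\in\mathbb R^R$ and $\|x\|^2=\sum_n|x_n|^2$. This is also the mean of $|x(z)|^2$ over the unit circle. Put $\|x\|_\tau=\|x(\tau\,\cdot)\|$. Define

$$h(z)=(I-zA)^{-1}\Lambda=\sum_{n\ge0}z^nA^n\Lambda ,$$

and let $h^D$ be its truncation at degree $D$. The event $\mathcal E=\{\max_i|\lambda_i|\le\log N\}$ fails with probability $o(N^{-C})$ for every $C$. On $\mathcal E$, coefficient $n$ of $\delta'h$ has norm at most $\rho^n|\delta|_1\log N$.

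Finally, if $V$ has rank $q$ and $\mathbb P$ is an orthogonal projection of rank $q$, then

$$\|\mathbb P-\mathbb P_V\|_{\rm op}=\|(I-\mathbb P)\mathbb P_V\|_{\rm op}\le\|(I-\mathbb P)V\|_{\rm op}/\psi_q(V). \tag{A.1}$$

**Proof of Proposition 2.1.** Run a breadth-first search from $S$ to depth $2D$. Call an examined link *surplus* if it leads to a unit already reached. The other links form a forest with roots $S$. Thus A.1(iii) says that there are at most $|S|$ surplus links. The search examines $N^{o(1)}$ links, each surplus with conditional probability at most $N^{-1+o(1)}$. More than $|S|$ surplus links therefore occur with probability at most $N^{-|S|-1+o(1)}$. A union bound over $S$ gives A.1(iii).

For A.1(ii) we use annealed random walks, as in Bordenave et al. (2018). A walker starts at a uniform unit, moves from $i$ to $j$ (possibly $j=i$) with probability $|A_{ij}|/\rho$, and otherwise dies. Then $X_{jn}=\rho^{-n}\sum_i(\bar A^n)_{ij}$ is $N$ times its probability, given $A$, of being at $j$ at time $n$.

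Run $q=\lceil\log N\rceil$ walkers in succession for $n$ steps, revealing the position of an entry only when it is first used. To finish at $j$, a walker must enter the set consisting of $j$ and the units visited by earlier walkers. This set has at most $q(n+1)$ elements. The first entry occurs at the start or through a newly revealed position, so it has conditional probability at most $q(n+1)^2/(N-k)$. Hence $EX_{jn}^q\le[2q(n+1)^2]^q$, and

$$P\big(X_{jn}>2e^2q(n+1)^3\big)\le N^{-2}(n+1)^{-q}.$$

Summing over $j$ and $n$ shows that $\|\sum_n\bar A^n\|_1\le C\log N$ w.p.a.1. ∎

### A.1 Separation of the factor responses

The first lemma concerns the response on a tree. Its ingredients are classical: small-ball estimates for Gaussian series (Li and Shao, 2001) and singular values of composition operators (Li et al., 2014). We prove the form that we need.

**Lemma A.1.** *Let $\varphi(z)=\sigma z/(1-az)$ and $G=\sum_{n=0}^Dg_n\varphi^n$, with $g_n$ i.i.d. $N(0,I_R)$. Let $L=\log(1/\epsilon)\asymp\sqrt{\log N}$.*

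*(i) $\sup_{x\in\mathcal H}P(\|G-x\|\le\epsilon)\le\exp\{-(1+o(1))RL^2/(2\gamma)\}$.*

*(ii) There is a set $\mathcal K$ with $P(G\in\mathcal K)\to1$ such that $\inf_{x\in\mathcal K}P(\|G-x\|\le\epsilon)\ge\exp\{-(1+o(1))RL^2/(2\gamma)\}$.*

*If $\epsilon\asymp\epsilon_\kappa$, both bounds equal $N^{-\kappa+o(1)}$.*

**Proof.** The map $\varphi$ sends the unit disc onto the disc with diameter $[-\sigma/(1+a),\sigma/(1-a)]\subset[-\rho,\rho]$. The pseudo-hyperbolic distance $|x-y|/|1-xy|$ between these endpoints is $1/\cosh\gamma$, the same as between $\pm e^{-\gamma}$. Hence $\varphi=\phi_1\circ(e^{-\gamma}\phi_2)$ for automorphisms $\phi_1,\phi_2$ of the unit disc with real coefficients.

By a change of variables on the circle, composition with an automorphism is bounded and has a bounded inverse. So the operator $x\mapsto x\circ\varphi$ on scalar series has singular values of exact order $e^{-\gamma n}$, $n\ge0$. Restricting it to polynomials of degree at most $D$ lowers each by at most $C\rho^D=o(e^{-2L})$. Consequently

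$$G=\sum_{n\le D}s_ng_n^*b_n,$$

with orthonormal scalar series $b_n$ and i.i.d. $N(0,I_R)$ vectors $g_n^*$. Here $s_n\le Ce^{-\gamma n}$ for all $n$, and $s_n\ge ce^{-\gamma n}$ for $n\le2L/\gamma$.

(i) The event confines each coordinate of $g_n^*$ to an interval of length $2\epsilon/s_n$. Its probability is at most

$$\prod_{0\le n<L/\gamma}(C\epsilon e^{\gamma n})^R=\exp\{-RL^2/(2\gamma)+O(L)\}. \tag{A.2}$$

(ii) Let $m=\lceil(L+\log L)/\gamma\rceil$. Let $\mathcal K$ consist of the series $\sum_ns_nx_nb_n$ with $\sum_{n<m}|x_n|^2\le2Rm$ and $\sum_{n\ge m}s_n^2|x_n|^2\le\epsilon^2/9$. Since $\sum_{n\ge m}s_n^2=O(\epsilon^2/L^2)$, we have $P(G\in\mathcal K)\to1$.

Fix $x\in\mathcal K$. For large $N$, two independent events together imply $\|G-x\|\le\epsilon$. The first is that $G$ satisfies the same tail bound, which holds w.p.a.1. The second is that, for each $n<m$, all coordinates of $g_n^*-x_n$ are at most $t_n=\epsilon e^{\gamma n}/L\le1$ in modulus. The Gaussian density is at least $e^{-Cm}$ on this box. Its probability is therefore at least

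$$e^{-Cm}\prod_{n<m}t_n^R=\exp\{-RL^2/(2\gamma)+O(L\log L)\}.\qquad∎$$

The next lemma shows that the same upper bound holds for every sparse combination of responses, however their neighborhoods overlap.

**Lemma A.2.** *Let $\kappa>0$ and $\epsilon\asymp\epsilon_\kappa$. Uniformly over $x\in\mathcal H$ and over vectors $\delta$ with $|\delta|_1=1$ and at most $2k+1$ nonzero entries,*

$$P(\|\delta'h^D-x\|\le\epsilon)\le N^{-\kappa+o(1)} .$$

**Proof.** *Step 1: Find a subtree whose contribution does not cancel.* Fix $d$ with $3^{d-1}>2(2k+1)(d+1)$. For $|S|\le2k+1$, search from $S$ as in the proof of Proposition 2.1. Call a unit $v$ within distance $d$ of $S$ *clean* if its subtree in the search forest, including $v$, contains no endpoint of a surplus link. Each endpoint rules out at most $d+1$ such units. So at most $2(2k+1)(d+1)$ are not clean.

Let $\delta\ne0$ have support $S_0\subset S$, and run a second search from $S_0$. Let $S_n$ be the set of units $v$ at distance exactly $n$ from $S_0$ with $(\delta'A^n)_v\ne0$. Let $c_n$ count the surplus links leaving units at distance $n$, so that $\sum_nc_n\le|S_0|$.

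At least $3|S_n|$ links leave $S_n$. Discard those that are surplus or share their destination with one of these $c_n$ surplus links. This removes at most $2c_n$. Each remaining link leads to a unit at distance $n+1$ that receives no other link from distance $n$, and that unit belongs to $S_{n+1}$. Hence $|S_{n+1}|\ge3|S_n|-2c_n$, which gives

$$|S_d|\ge3^d|S_0|-2\cdot3^{d-1}|S_0|\ge3^{d-1}.$$

Thus $(\delta'A^d)_v\ne0$ for some $v$ that is clean for $S$.

This argument uses only the graph and the fact that link weights are nonzero. Up to relabeling, there are finitely many configurations of $S$, its radius-$d$ neighborhood and its clean units. For each, the maximum of $|(\delta'A^d)_v|$ over clean $v$ is continuous and positive on the compact set where $|\delta|_1=1$, link weights have modulus in $[w,1]$, and diagonal entries lie in $[-1,1]$. So for every $\delta$ in the lemma there is a clean $v$ with

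$$|(\delta'A^d)_v|\ge c. \tag{A.3}$$

*Step 2: Factor out that subtree.* Let $\mathcal T$ be the subtree of $v$, cut $D$ levels below $v$. For $y\in\mathcal T$ with tree path $v=y_0,\dots,y_n=y$, put

$$\theta_y(z)=\prod_{s=1}^n\frac{zA_{y_{s-1}y_s}}{1-zA_{y_sy_s}},\qquad G_v=\sum_{y\in\mathcal T}\theta_y\lambda_y',\qquad p(z)=[\delta'(I-zA)^{-1}]_v .$$

Expand these as sums over walks, where a diagonal entry is a step that stays in place. Because $v$ is clean, every walk of length at most $D$ from $S$ to $y\in\mathcal T$ visits $v$. After its last visit it follows the tree path, possibly with pauses. The product $p\theta_y$ counts each such walk once, and otherwise counts only distinct walks longer than $D$. Hence, on $\mathcal E$,

$$\|\delta'h^D-pG_v-x_0\|\le C\rho^D\log N\le\epsilon,$$

where $x_0$ depends only on loadings outside $\mathcal T$.

*Step 3: Remove the multiplier.* Fix $\tau\in(0,1)$. The function $p$ is analytic and bounded by $1/(1-\rho)$ on the unit disc, and its $d$th coefficient satisfies (A.3). By Montel's theorem, such functions form a compact family under locally uniform convergence. Each is zero-free on some circle $|z|=\tau'$ with $\tau<\tau'<1$. By compactness, the circle can be chosen so that $|p|\ge c_\tau$ on it, with $c_\tau>0$ common to the family. Therefore

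$$\|px\|\ge\|px\|_{\tau'}\ge c_\tau\|x\|_\tau\qquad\text{for all }x\in\mathcal H.$$

Given $x_0$, the event in the lemma, intersected with $\mathcal E$, thus confines $G_v$ to a set of $\|\cdot\|_\tau$-diameter at most $4\epsilon/c_\tau$.

*Step 4: Bound the probability.* Let $\gamma_\tau$ be defined by (2.1) with $(\tau a,\tau\sigma)$ in place of $(a,\sigma)$. At level $n$ of $\mathcal T$, the squared products of link weights along the tree paths sum to at least $\sigma^{2n}$.

If the diagonal is constant, $G_v(\tau\,\cdot)$ is therefore distributed as the series $G$ with parameters $(\tau a,\tau\sigma)$ plus an independent term, and Lemma A.1(i) applies. Otherwise, condition on the loadings at levels $0,\dots,n-1$. They determine coefficients $0,\dots,n-1$ of $G_v(\tau\,\cdot)$, while coefficient $n$ is Gaussian with covariance at least $(\tau\sigma)^{2n}I_R=e^{-2\gamma_\tau n}I_R$. Then (A.2) applies with $\gamma_\tau$.

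In both cases the probability is at most $N^{-\kappa\gamma/\gamma_\tau+o(1)}+P(\mathcal E^c)$. Since $\gamma_\tau\to\gamma$ as $\tau\uparrow1$, the lemma follows. ∎

Let $\mathcal D_i(m)$ be the set of vectors $\delta$ with $|\delta|_1=1$ and at most $m$ nonzero entries outside $\{i\}\cup J_i$.

**Lemma A.3.** *Let $m\in\{0,\dots,k\}$ and $\kappa>m$.*

*(i) Uniformly in $i$, $P\big(\min_{\delta\in\mathcal D_i(m)}\|\delta'h\|\le\epsilon_\kappa\big)\le N^{m-\kappa+o(1)}$.*

*(ii) W.p.a.1, there is no family $\{\delta_i\in\mathcal D_i(m):i\in I\}$ with $|I|\ge N/4$ such that every unit lies in at most $2(\log N)^3$ of the supports and all $\delta_i'h$ lie within $\epsilon_\kappa$ of one subspace of $\mathcal H$ of dimension at most $R$.*

**Proof.** For each possible support, take a net of the corresponding $\ell_1$ unit sphere with mesh $\epsilon_\kappa/(\log N)^2$. This gives $N^{m+o(1)}$ vectors for each $i$. Replacing $\delta$ by a net vector does not enlarge its support. On $\mathcal E$, doing so and replacing $h$ by $h^D$ changes $\delta'h$ by $o(\epsilon_\kappa)$. Part (i) follows from Lemma A.2 and a union bound.

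For (ii), fix an integer $K$ with $Km<(K-R)\kappa$. Call a set of $K$ rows *bad* if it admits net vectors $\delta_i$ with two properties. The radius-$D$ neighborhoods of their supports are pairwise disjoint, and the series $x_i=\delta_i'h^D$ lie within $2\epsilon_\kappa$ of a subspace of dimension at most $R$.

For a bad set, project the $x_i$ on that subspace. Among the projections, choose a basis of their span with maximal volume. By Cramer's rule, the others are combinations of this basis with coefficients in $[-1,1]$. Round the coefficients to a grid of mesh $\epsilon_\kappa/(\log N)^2$. On $\mathcal E$, each of $K-R$ of the series then lies within $C\epsilon_\kappa$ of a grid combination of the remaining $R$.

For fixed net vectors with disjoint neighborhoods, the $x_i$ are independent. Conditioning on the $R$ selected series and applying Lemma A.2 gives probability at most $N^{-(K-R)\kappa+o(1)}$. There are $N^{Km+o(1)}$ choices of net vectors, selected rows and coefficients. So each set is bad with probability $o(1)$, uniformly. By Markov's inequality, the fraction of bad sets is $o_P(1)$.

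Suppose that a family as in (ii) exists and $\mathcal E$ holds. By A.1(i)–(ii), each unit receives at most $\ell$ links, so it can be reached in at most $D$ steps from only $N^{o(1)}$ units. The neighborhood of each support therefore meets those of $N^{o(1)}$ others. All but a vanishing fraction of the $K$-subsets of $I$ are then bad. These make up a fraction at least $4^{-K}-o(1)$ of all $K$-sets, an event whose probability tends to zero. ∎

### A.2 Theoretical analysis of the estimators

Let $F_n$ and $\mathbf U_n$ have rows $f_{t-n}'$ and $u_{t-n}'$. Define

$$Z_1=(F_1,\dots,F_M),\quad Z=(F,Z_1),\quad\Phi=(\Lambda,A\Lambda,\dots,A^{M-1}\Lambda),\quad \mathbf E=\mathbf X-Z_1\Phi'.$$

**Lemma A.4.** *Let $T\ge T_\kappa$ for some $\kappa>0$. The following hold w.p.a.1, both on the full sample and on the dates $t>M$.*

*(i) The singular values of $Z/\sqrt T$ and $\Lambda/\sqrt N$ lie in $[c,C]$, and $\|\Phi\|_{\rm op}\le\ell\sqrt N$.*

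*(ii) $\|\mathbf U\|_{\rm op}+\|\mathbf E\|_{\rm op}\le\ell\sqrt{NT}\,r$.*

*(iii) Every column $x$ of $\mathbf U$ or $\mathbf E$ has $|\mathbb P_Zx|\le\ell\sqrt T\,r$. Every column of $\mathbf X$ or $\mathbf Y$ has norm at most $\ell\sqrt T$.*

**Proof.** The spectral density bounds the eigenvalues of $E(Z'Z/T)$ above and below. By the usual variance formula for sample autocovariances of a linear process, each entry of $Z'Z/T$ has variance $O(1/T)$, uniformly in the lags. Since $M^2/T\to0$, the claim for $Z$ follows. The rest of (i) follows from the law of large numbers and

$$\|A^n\|_{\rm op}\le(\|A^n\|_1\|A^n\|_\infty)^{1/2}\le\rho^{n/2}\log N. \tag{A.4}$$

Next,

$$\mathbf E=\sum_{n\ge0}\mathbf U_{n+1}(A^n)'+\sum_{n\ge M}F_{n+1}(A^n\Lambda)'.$$

The second sum has Frobenius norm $O_P(\sqrt{NT}\rho^M\log N)=o_P(\sqrt T/N)$, which is negligible in (ii) and (iii). By A.2(iii), $x'\mathbf U_ny$ is sub-Gaussian with variance proxy $\ell$ for unit vectors $x,y$. Nets of the two spheres give $E\|\mathbf U_n\|_{\rm op}\le\ell(\sqrt N+\sqrt T)$. With (A.4) and Markov's inequality, this proves (ii).

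Since $\sum_n\|A^n\|_\infty\le C$, each column $x$ of the first sum is conditionally sub-Gaussian with variance proxy $\ell$, as is each column of $\mathbf U$. For a rank-$q$ projection $\mathbb P$ determined by the factors, a net gives $|\mathbb Px|\le\ell\sqrt q$ with probability at least $1-N^{-2}$. Take $\mathbb P=\mathbb P_Z$ and $\mathbb P=I$, and use a union bound. The bounds for $\mathbf X$ and $\mathbf Y$ follow because the rows of $\Phi$ have norm at most $C\log N$ on $\mathcal E$. ∎

**Proof of Theorem 3.1.** We work on $\mathcal E$ and the events of Lemmas A.3(ii) and A.4.

*Step 1: Show that the errors lie near one subspace.* For large $N$, $A\in\mathcal B$. Let $\Delta=A-\tilde A$, with rows $\delta_i'$. The row and column restrictions give $\|\Delta\|_{\rm op}\le\ell$. We have

$$\mathbf Y-\mathbf X\tilde A'=Z(\Lambda,\Delta\Phi)'+\mathbf E\Delta'+\mathbf U. \tag{A.5}$$

By the definition of $\tilde A$, singular value $R+1$ of the left side is at most $\|\mathbf U\|_{\rm op}$. Lemma A.4 then gives $\psi_{R+1}((\Lambda,\Delta\Phi))\le\ell\sqrt N r$.

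Let $\mathbb P$ project on the $R$ leading left singular vectors of $(\Lambda,\Delta\Phi)$. By (A.1), $\|\mathbb P-\mathbb P_\Lambda\|_{\rm op}\le\ell r$, and hence $\|\mathbb M_\Lambda\Delta\Phi\|_{\rm op}\le\ell\sqrt Nr$. This matrix has $MR$ columns. So, with $\Gamma=(\Lambda'\Lambda)^{-1}\Lambda'\Delta\Phi$,

$$\|\Delta\Phi-\Lambda\Gamma\|_{\rm F}\le\ell\sqrt Nr. \tag{A.6}$$

At least $7N/8$ rows therefore satisfy $|\delta_i'\Phi-\lambda_i'\Gamma|\le\ell r$. Read the $R$ rows of $\Gamma$ as polynomials in $\mathcal H$. For these $i$, the series $\delta_i'h$ is within $\ell r$ of their span.

*Step 2: Find many accurate rows.* Take any $\alpha'\in(k,\kappa)$. Apply Lemma A.3(ii), with $m=k$ and exponent $\alpha'$, to the nonzero vectors $\delta_i$ after normalization. At least $5N/8$ of the rows from Step 1 satisfy

$$|\delta_i|_1\le\ell r/\epsilon_{\alpha'}, \tag{A.7}$$

and the right side is $o(1)$.

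If the network is regular, these rows of $\tilde A$ contain all $k$ true links, and hence no others. Their normalized errors lie in $\mathcal D_i(0)$. A second application of Lemma A.3(ii), with $m=0$, shows that for any $\alpha'>0$ at least $3N/8$ of them satisfy (A.7).

In either case we obtain some $\alpha'<\alpha$ and at least $3N/8$ rows with $|\lambda_i'\Gamma|\le\ell r/\epsilon_{\alpha'}$.

*Step 3: Bound the factor error.* A standard normal variable lies in $[-1/4,1/4]$ with probability below $1/5$. By the uniform law of large numbers over slabs, w.p.a.1 every unit vector $v$ has $|\lambda_i'v|>1/4$ for at least $3N/4$ rows. Take $v$ to be the leading left singular vector of $\Gamma$, so that $|\lambda_i'\Gamma|\ge|\lambda_i'v|\,\|\Gamma\|_{\rm op}$. Step 2 yields $\|\Gamma\|_{\rm op}\le\ell r/\epsilon_{\alpha'}$.

By (A.5) and (A.6), $\mathbf Y-\mathbf X\tilde A'$ differs from $F\Lambda'$ by at most $\ell\sqrt{NT}r/\epsilon_{\alpha'}$ in operator norm. Then $\|\mathbb M_{\tilde F}F\Lambda'\|_{\rm op}$ is at most twice this amount. Applying (A.1) with $V=F\Lambda'$ gives

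$$\|\mathbb P_{\tilde F}-\mathbb P_F\|_{\rm op}\le\ell r/\epsilon_{\alpha'}\le T_\alpha^{1/2}r.\qquad∎$$

**Lemma A.5.** *Construct $Q_i$ from any $\tilde F$ with $\tilde F'\tilde F=TI_R$ and $\|\mathbb P_{\tilde F}-\mathbb P_F\|_{\rm op}\le\omega$, where $M\omega\to0$. On $\mathcal E$ and the event of Lemma A.4, for all $i$ and all $b$ with $|b|_1\le1$ and $Q_i(b)\le Q_i(A_i)$,*

$$\|(A_i-b)'h\|\le\ell(\omega+r).$$

**Proof.** Let $H=(F'F)^{-1}F'\tilde F$. Then $\|\tilde F-FH\|_{\rm op}\le\sqrt T\omega$ and $\psi_R(H)\ge c$. Now restrict to the dates $t>M$. Each block of $\tilde Z-Z(I_{M+1}\otimes H)$ is a submatrix of the full-sample matrix $\tilde F-FH$. Hence $\tilde Z$ has full column rank. By (A.1), $\mathbb P_{\tilde Z}-\mathbb P_{\tilde F}$ is within $\ell\omega$ of $\Pi=\mathbb P_Z-\mathbb P_F$ in operator norm.

For $\delta=A_i-b$,

$$\Pi(\mathbf Y_{*,i}-\mathbf Xb)=\mathbb M_FZ_1\Phi'\delta+\Pi(\mathbf E\delta+\mathbf U_{*,i}).$$

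Lemma A.4(iii) therefore gives

$$\big|Q_i(b)-T^{-1/2}|\mathbb M_FZ_1\Phi'\delta|\big|\le\ell(\omega+r).$$

In particular $Q_i(A_i)\le\ell(\omega+r)$. By Lemma A.4(i), $|\mathbb M_FZ_1\Phi'\delta|\ge c\sqrt T|\Phi'\delta|$. Finally, $\|\delta'h\|\le|\Phi'\delta|+C\rho^M\log N$. ∎

**Proof of Theorem 3.2.** Let $\eta<\kappa$ be an exponent allowed in Theorem 3.1. Lemma A.5 with $\omega=T_\eta^{1/2}r$ gives $\|(\hat A_i-A_i)'h\|\le\ell T_\eta^{1/2}r$ for all $i$ w.p.a.1.

For $\alpha'>k$, call row $i$ exceptional if $\min_{\delta\in\mathcal D_i(k)}\|\delta'h\|\le\epsilon_{\alpha'}$. By Lemma A.3(i), the expected number of exceptional rows is at most $N^{k+1-\alpha'+o(1)}$. Every other row satisfies

$$|\hat A_i-A_i|_1\le\ell\,(T_\eta T_{\alpha'})^{1/2}r .$$

Recall that $\log T_\kappa$ is proportional to $\sqrt\kappa$.

For (i), choose $\eta\in(k,\kappa)$ and $\alpha'>k+1$ with $\sqrt\eta+\sqrt{\alpha'}<2\sqrt{k+1}$. W.p.a.1 no row is exceptional, and the bound follows.

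For (ii), choose $\alpha'\in(\alpha,\beta)$ and $\eta>0$ with $\sqrt\eta+\sqrt{\alpha'}<\sqrt\beta$. W.p.a.1 at most $N^{k+1-\alpha}$ rows are exceptional. Every other row has error at most $T_\beta^{1/2}r<w$, so $J_i\subset\hat J_i$. Since $|\hat J_i|\le k=|J_i|$, the two sets coincide. ∎

### A.3 Theoretical analysis of the lower bounds

We now work in the balanced random design. Fix $\alpha>0$. A *rival in row $i$* is a matrix obtained from $A$ by moving the $k$ nonzero off-diagonal entries of row $i$ to a different set of off-diagonal positions. We require that their left-to-right order is preserved and that the change $\delta$ in that row satisfies $\|(1-az)\delta'h\|\le2\epsilon_\alpha$.

**Lemma A.6.** *(i) If $\alpha<k+1$, the total number of rivals tends to infinity in probability.*

*(ii) If $\alpha<k$, the number of rivals in row $i$ tends to infinity in probability, uniformly in $i$.*

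**Proof.** Fix a small $\eta>0$ and a set $V$ of $\lfloor N^{1-\eta}\rfloor$ units, containing the given $i$ in case (ii). Call $j\in V$ *isolated* if the search from $j$ to depth $D+1$ has no surplus link and is disjoint from the search from $V\setminus\{j\}$ to that depth. Perform the latter search first. It reaches at most $N^{1-\eta+o(1)}$ units, and the search from $j$ examines $N^{o(1)}$ links. So $j$ fails to be isolated with probability at most $N^{-\eta+o(1)}$. W.p.a.1, at least half of $V$ is isolated, including the given $i$. Condition on such an $A$.

Put $W=A-aI$ and $\zeta=z/(1-az)$. Then $(1-az)h=\sum_n\zeta^nW^n\Lambda$, and $|\zeta|\,\|W\|_\infty\le\rho$ on the unit disc. For isolated $j$, the rows $(W^n)_{j,*}$ with $n\le D+1$ have disjoint supports and Euclidean norms $\sigma^n$. Hence

$$G_j=\sum_{n\le D}\zeta^n(W^n\Lambda)_{j,*}\quad\text{and}\quad G_j^*=\sigma^{-1}\sum_{n\le D}\zeta^n(W^{n+1}\Lambda)_{j,*}$$

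each have the law of $G$ in Lemma A.1. Series belonging to different isolated units are independent.

Let $w_{i1},\dots,w_{ik}$ be the link weights of row $i$ from left to right. Call a tuple $(i,j_1,\dots,j_k)$ of distinct isolated units, with $j_1<\dots<j_k$, a *match* if

$$\Big\|\sum_sw_{is}G_{j_s}-\sigma G_i^*\Big\|\le\epsilon_\alpha .$$

On $\mathcal E$ the terms omitted by truncation are $o(\epsilon_\alpha)$, so distinct matches give distinct rivals.

The sum $\sum_sw_{is}G_{j_s}$ has the law of $\sigma G$. By Lemma A.1(ii), a tuple is a match with probability at least $N^{-\alpha-o(1)}$, both unconditionally and given any value of $G_i^*$ in $\mathcal K$. By Lemma A.1(i), its probability of being a match given all but one of its $k+1$ series is at most $N^{-\alpha+o(1)}$.

Let $n=\lfloor N^{1-2\eta}\rfloor$. From the isolated units (omitting the given $i$ in case (ii)), form $\lfloor N^{\eta/2}\rfloor$ disjoint blocks. Each consists of $k+1$ groups $V_0<V_1<\dots<V_k$ of $n$ units. In case (i), use the $n_*=n^{k+1}$ tuples in $V_0\times\dots\times V_k$. In case (ii), use the $n_*=n^k$ tuples in $\{i\}\times V_1\times\dots\times V_k$, and condition on $G_i^*$, which lies in $\mathcal K$ w.p.a.1. Choose $\eta$ so small that $n_*\ge N^\alpha$.

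Let $X$ count the matches in one block. Of two distinct tuples, the second involves a series that is absent from the first. So $EX^2\le EX\,(1+n_*N^{-\alpha+o(1)})$, and

$$P(X>0)\ge\frac{(EX)^2}{EX^2}\ge\frac{n_*N^{-\alpha-o(1)}}{1+n_*N^{-\alpha+o(1)}}=N^{-o(1)} .$$

The $\lfloor N^{\eta/2}\rfloor$ blocks are independent under our conditioning. The number of matches therefore diverges in probability. ∎

**Proof of Theorem 3.3.** *Step 1: Show that rivals have nearly the same likelihood.* Reveal $\Lambda$, the factor process, and the left-to-right list of link weights of every row. Given this information, $(J_1,\dots,J_N)$ is uniformly distributed and determines $A$. By (3.1),

$$Y_t=\chi_t(A)+\xi_t,\qquad\chi_t(A)=\sum_{n\ge0}A^n\Lambda f_{t-n}.$$

Take $\alpha>\kappa$ and a rival $A^*=A+e_i\delta'$, where $e_i$ is the $i$th unit vector. Then

$$\chi_t(A^*)-\chi_t(A)=\sum_{n\ge0}(A^*)^ne_i\,\delta'\chi_{t-1-n}(A).$$

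Split each walk of $A^*$ ending at $i$ at its first visit to $i$. The first part does not use row $i$. The possible second parts have total absolute weight at most $1/(1-\rho)$. So, under A.1(ii), $\sum_n|(A^*)^ne_i|_1\le(\log N)^2/(1-\rho)$. Since the factors have a bounded spectral density,

$$E\Big[\sum_{t=0}^T|\chi_t(A^*)-\chi_t(A)|^2\,\Big|\,A,\Lambda\Big]\le\ell T\|\delta'h\|^2\le\ell T_\kappa/T_\alpha\to0 .$$

Write $s^2$ for the sum inside the expectation. Given $(A,\Lambda,\{f_t\})$, the log likelihood ratio of $A^*$ to $A$ is $N(-s^2/2,s^2)$. The ratio thus tends to one in probability.

*Step 2: Rule out exact recovery.* Let $\kappa<\alpha<k+1$ and fix $K$. By Lemma A.6(i), w.p.a.1 we can select $K$ rivals as functions of $(A,\Lambda)$. By Step 1, w.p.a.1 each has likelihood ratio at least $1/2$. The posterior probability $\pi(J)$ of the true collection $J=(J_1,\dots,J_N)$ is then at most $2/K$. For any estimator $\check J$,

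$$P(\check J=J)\le P(\pi(J)>2/K)+E\big[\pi(\check J)\mathbf 1\{\pi(\check J)\le2/K\}\big]\le o(1)+2/K .$$

Since $K$ is arbitrary, this proves (i).

If $\kappa<k$, take $\alpha\in(\kappa,k)$, also reveal all rows other than $i$, and use Lemma A.6(ii). The same argument gives, uniformly in $i$ and over estimators,

$$P(\check J_i=J_i)\to0. \tag{A.8}$$

*Step 3: Show that one correct link would reveal the row.* An estimator may ignore observations. In proving (ii) we may therefore take $T=\lfloor T_\kappa\rfloor$ with $k-1<\kappa<k$.

Let $\check j$ be any guess of one element of $J_i$. Construct $Q_i$ from the true factors, normalized as in Lemma A.5, so that $\omega=0$. Let $b$ minimize $Q_i$ over vectors with $|b|_1\le1$ and at most $k-1$ nonzero entries outside $\{i,\check j\}$.

If $\check j\in J_i$, then $A_i$ is feasible and $A_i-b$ has at most $k-1$ nonzero entries outside $\{i\}\cup J_i$. Take $\alpha'\in(k-1,\kappa)$. By Proposition 2.1, Lemma A.5 and Lemma A.3(i) with $m=k-1$, we then have

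$$|A_i-b|_1\le\ell r/\epsilon_{\alpha'}<w,$$

except on an event of probability $o(1)$. In that case the off-diagonal support of $b$ contains $J_i$ and has at most $k$ elements, so it equals $J_i$.

Applying (A.8) to this support gives $P(\check j\in J_i)\to0$, uniformly in $i$. Applying this to each of the at most $k$ elements of $\check J_i$ proves (ii). ∎
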